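# The Price of Partitioning: Tight Limits of Block-Wise MGDA for Individually Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective gradient methods can be run on blocks of variables. RP-MGDA chooses its blocks by merging every loop of the objective–variable dependency graph, which may leave one giant block. We determine what smaller blocks cost when each of $m$ objectives is smooth and strongly convex in its own variables, with condition number $\kappa$. The *price* of a family of blocks is the largest factor by which all excess losses can still be reduced at a point where no block offers a Pareto improvement. We show that one number $\Lambda$, the price at $\kappa=1$, determines the price exactly for quadratics. For general objectives, the price is finite exactly when $(\kappa-1)\sqrt\Lambda<\kappa+1$.

For single-variable blocks, $\Lambda$ is the largest spectral radius of certain submatrices of the dependency matrix. Any partition that splits a block of RP-MGDA has $\Lambda\ge2$. If all blocks of $k<m$ variables are allowed, then $\Lambda=1+\Theta(m/k^2)$ for dense problems with at least $m$ variables. The worst sparse structure instead has $\Lambda=(1+o(1))\,m/(2\ln k)$ as $k$ and $m/k$ grow.

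## 1 Introduction

In multi-task and federated learning, each objective often depends on only some of the parameters. The Multiple Gradient Descent Algorithm (MGDA) ignores this structure. The paper *Refined Partitioning Boosts MGDA*, cited here as [RP], exploits it by running MGDA separately on groups of variables. Splitting too finely can stop the algorithm early, so its refined partition keeps the variables of every loop together.

How far can this rule be relaxed? One could accept an approximately optimal answer, hope that long loops matter little, or let blocks overlap and change between iterations. Examples of early stopping do not rule out any of these options. To assess them, one has to know how bad a stopping point can be.

We answer this question for methods whose block updates never increase an objective. Our contributions are as follows.

- In §4.1, we separate conditioning from structure. This gives the exact price for quadratics, and the exact condition number at which the price becomes infinite.
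- In §4.2, we compute the price of loop-free blocks for every structure. We also show that the refined partition is optimal with a gap: splitting any of its groups costs a factor of at least $2$, and an unbounded factor once $\kappa\ge3+2\sqrt2$.
- In §4.3, we give matching lower and upper bounds for overlapping blocks of size $k$. Larger blocks help quadratically on dense problems, but only logarithmically on the worst sparse ones.
- In §5, we work out examples. In one, $m$ quadratics in $m$ variables have a common minimizer and $\kappa=1+o(1)$. At another point, no change of at most 99% of the variables is a Pareto improvement.

## 2 Background

### 2.1 Objectives and dependency structures

Let $x=(x_1,\dots,x_n)$, where each variable $x_j$ is a scalar or a vector. Objective $f_i$, for $i\in[m]$, depends on the variables in a nonempty set $S_i\subseteq[n]$. The *dependency matrix* $M$ has $M_{ij}=1$ if $j\in S_i$, and $M_{ij}=0$ otherwise. It defines a bipartite graph $G$, whose cycles we call *loops*. We assume that $G$ is connected, since its components are independent problems.

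Throughout, each $f_i$ is *$\kappa$-conditioned*: as a function of $x_{S_i}$, it is $\mu_i$-strongly convex and has a $\kappa\mu_i$-Lipschitz gradient, for some $\mu_i>0$. We subtract constants so that $\min f_i=0$. Thus $f_i(x)$ is an excess loss. We write
$$q=\frac{\kappa-1}{\kappa+1}.$$

### 2.2 Block optimality

A *block family* $\mathcal B$ is a collection of nonempty subsets of $[n]$ that contains all singletons and is closed under taking nonempty subsets. The family $\mathcal B_k$ consists of all nonempty sets of size at most $k$. For a partition $\mathcal P$, the family $\mathcal B_{\mathcal P}$ consists of the nonempty subsets of its parts. Let $\operatorname{supp}d=\{j:d_j\ne0\}$.

**Definition 1 (Block optimality).** A point $x$ is *$\mathcal B$-optimal* if no $x+d$ with $\operatorname{supp}d\in\mathcal B$ Pareto dominates it.

With $g_i=-\nabla f_i(x)$, this is equivalent to the following condition:
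$$
\text{whenever }\operatorname{supp}d\in\mathcal B,\text{ some }i\text{ has }S_i\cap\operatorname{supp}d\ne\emptyset\text{ and }\langle g_i,d\rangle\le0. \tag{1}
$$
Indeed, a short step along a direction violating (1) improves every objective that it affects. Conversely, strong convexity gives $\langle g_i,d\rangle>0$ whenever $d_{S_i}\ne0$ and $f_i(x+d)\le f_i(x)$.

### 2.3 Block-wise MGDA

On a block $B$, MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) steps along the negative of
$$
p_B=\operatorname{argmin}\big\{\|p\|:\ p\in\operatorname{conv}\{\nabla_Bf_i(x):S_i\cap B\neq\emptyset\}\big\}.
$$
Condition (1) holds exactly when $p_B=0$ for all $B\in\mathcal B$.

If $L$ bounds all smoothness constants, a step of size $1/L$ lowers each objective meeting $B$ by at least $\|p_B\|^2/(2L)$. When the blocks are visited cyclically, the steps therefore tend to zero, and by continuity every limit point is $\mathcal B$-optimal. On the other hand, no method whose block updates individually harm no objective can leave a $\mathcal B$-optimal point. These points thus determine the best guarantee such methods can give from an arbitrary start.

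The *refined partition* of [RP] repeatedly merges the variables on a loop of the current graph until that graph is a forest. Its "dense block" rule is the case of loops through two objectives.

## 3 Limitations of Small Blocks

### 3.1 Related works

The closest works are [RP] and Hu & Yu (2025), who develop refined Pareto stationarity and a convergence theory for RP-MGDA. Both concern partitions that preserve stationarity. Block coordinate methods for multiple objectives are studied by Santa Cruz Calderón et al. (2026) and in [PB]. The latter gives a block-wise critical point that is not Pareto critical, and adds full-space steps for that reason. Hoang et al. (2026) resolve gradient conflicts bucket by bucket in language models. In economics, Goldman & Starr (1982) ask when optimality for small groups of traders implies Pareto optimality. We know of no earlier tight bounds on the loss incurred by block-wise Pareto optimal points.

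Our measure is modeled on the price of anarchy (Koutsoupias & Papadimitriou, 1999). The quadratic calculation uses a classical Wielandt-type angle inequality (Bauer & Householder, 1960). Our upper bounds for overlapping blocks use random sampling, as in Maurey's lemma, and the connection between approximate Carathéodory theorems and discrepancy (Dadush et al., 2018; Reis & Rothvoss, 2022). We prove the versions that we need.

### 3.2 The problem with splitting a loop

**An illustrative example.** The gradients $(1,3)$ and $(-3,-1)$ are used in [RP, §4.1] to show that coordinate-wise MGDA can stop early. They occur at $x=(-1,1)$ for
$$
f_1=\tfrac12(x_1^2+4x_1x_2+5x_2^2),\qquad f_2=\tfrac12(5x_1^2+4x_1x_2+x_2^2).
$$
The method is stuck throughout a neighborhood of this point, where both losses are close to $1$. Yet both losses vanish at the origin. The following definition measures such failures.

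**Definition 2 (Price).** The *price* $P_\kappa(M,\mathcal B)$ is the supremum of all $\rho>1$ for which there are $\kappa$-conditioned objectives with structure $M$, a $\mathcal B$-optimal point $x$, and a point $z$ such that
$$\rho f_i(z)<f_i(x)\quad\text{for every }i.$$
It equals $1$ if no such $\rho$ exists. Restricting the objectives to quadratics defines $Q_\kappa(M,\mathcal B)$.

Price $1$ means that every $\mathcal B$-optimal point is weakly Pareto optimal.

## 4 The Price of Block-Wise Descent

### 4.1 From conditioning to structure

A *configuration* consists of vectors $g_i$, supported on $S_i$ and satisfying (1), and a vector $y$ with $\langle g_i,y\rangle>0$ for every $i$. Let $\theta_i$ be the angle between $g_i$ and $y_{S_i}$, and define
$$
\Lambda(M,\mathcal B)=\sup_{\text{configurations}}\ \min_i\frac1{\sin^2\theta_i}.
$$
Set $\Lambda=1$ if there is no configuration. Theorem 2 will show that $\Lambda\le m$.

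**Theorem 1.** *For every $M$, $\mathcal B$ and $\kappa\ge1$, the following hold.*

*(a) If $q\sqrt\Lambda<1$, then*
$$
\left(\frac{\sqrt\Lambda-q}{1-q\sqrt\Lambda}\right)^2=Q_\kappa\le P_\kappa\le\frac{\kappa\Lambda}{(1-q\sqrt\Lambda)^2}.
$$
*In particular, $P_1=\Lambda$.*

*(b) If $q\sqrt\Lambda\ge1$, then $P_\kappa=Q_\kappa=\infty$. If $q\sqrt\Lambda>1$, there are $\kappa$-conditioned quadratics with a common minimizer and a $\mathcal B$-optimal point that minimizes none of them.*

*(c) In all cases, $1-1/P_\kappa\le\kappa(\Lambda-1)$.*

The proof is in Appendix A.1. It remains to compute $\Lambda$.

### 4.2 Can the refined partition be refined?

Choose distinct objectives $i_1,\dots,i_\ell$ and distinct variables $j_1,\dots,j_\ell$ with $j_a\in S_{i_a}$ for every $a$. Let $\sigma(M)$ be the largest spectral radius of the matrix $(M_{i_aj_b})_{a,b}$ over all such choices.

**Theorem 2.** *Every block family satisfies $\Lambda(M,\mathcal B)\le\sigma(M)\le\min\{m,n\}$. If no block contains all the variables of a loop, then*
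$$\Lambda(M,\mathcal B)=\sigma(M).$$

In particular, $\sigma(M)$ is the price of partitioning everything at $\kappa=1$. Loop-free blocks, however large, do no better.

**Theorem 3.** *Let $\mathcal P$ be a partition. If each group of the refined partition lies inside a part of $\mathcal P$, then $P_\kappa(M,\mathcal B_{\mathcal P})=1$ for all $\kappa$. Otherwise $P_\kappa(M,\mathcal B_{\mathcal P})\ge2$ for all $\kappa$, and the price is infinite for $\kappa\ge3+2\sqrt2$.*

The first assertion is essentially the guarantee of [RP]. A single loop shows that both constants in the second are best possible (§5.1). The two theorems are proved in Appendix A.3.

### 4.3 Do overlapping blocks help?

The family $\mathcal B_k$ covers every schedule of blocks of at most $k$ variables, including adaptive schedules.

For $k\ge m$, its price is $1$. To see this, note that in a configuration the positive vector $(\langle g_i,y\rangle)_i$ is the sum over $j$ of the vectors $(\langle g_{ij},y_j\rangle)_i$. Carathéodory's theorem for cones expresses it using at most $m$ of them, contradicting (1).

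For smaller $k$, dense and sparse structures behave very differently.

**Theorem 4 (Dense structure).** *If $M$ is the all-ones matrix and $1\le k<m\le n$, then*
$$
\frac{m}{4k^2}\le\Lambda(M,\mathcal B_k)-1\le\frac{64m}{k^2}.
$$

Let $\Lambda^*(m,k)$ be the supremum of $\Lambda(M,\mathcal B_k)$ over all structures with $m$ objectives.

**Theorem 5 (Worst structure).** *As $k\to\infty$ and $m/k\to\infty$,*
$$
\Lambda^*(m,k)=(1+o(1))\,\frac{m}{2\ln k}. \tag{2}
$$
*For $2\le k\le m/4$,*
$$
\frac{m}{12\ln k}\le\Lambda^*(m,k)-1\le\frac{12m}{\ln k}. \tag{3}
$$
*For all $2\le k<m$, the upper bound in (3) holds, and*
$$\Lambda^*(m,k)\ge\frac{m-k-1}{3\ln m}. \tag{4}$$
*The structures giving these lower bounds have at most $m$ scalar variables.*

The proofs are in Appendices A.4–A.6. In the hard structure, every improving move must change a variable in a small hub. Any change to the hub must then be compensated in each of $k$ disjoint sets of variables.

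## 5 Examples

### 5.1 Chains, loops and regular structures

Chains and the personalized federated structure of [RP] are trees, so their price is $1$.

Suppose instead that $G$ is $\Delta$-regular, with $\Delta\ge2$. It has a perfect matching, and all row sums of $M$ equal $\Delta$. Hence $\sigma(M)=\Delta$, regardless of the lengths of the loops. For a single loop, every nontrivial partition has $\Lambda=2$, and its price is finite exactly when $\kappa<3+2\sqrt2$.

### 5.2 Random dependency matrices

Let $M$ be $n\times n$ with independent Bernoulli($p$) entries, where $np/\ln n\to\infty$. By standard random graph results (Bollobás, 2001), with probability tending to one, $G$ is connected, has a perfect matching, and has all degrees $(1+o(1))np$. The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. Therefore $\sigma(M)=(1+o(1))np$.

### 5.3 How large must blocks be?

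Consider dense problems with $n\ge m$. By Theorems 1 and 4, the price is infinite if $k<m$ and $k\le(\kappa-1)\sqrt m/(4\sqrt\kappa)$. It is at most $2$ if $k\ge\min\{m,12\sqrt{\kappa m}\}$. For $\kappa\ge2$, the required block size is thus $\Theta(\min\{m,\sqrt{\kappa m}\})$.

For sparse problems, take $k=\lfloor0.99m\rfloor$ in (4). The corresponding structure has exactly $m$ variables and $\Lambda=\Omega(m/\ln m)$. Theorem 1(b) gives quadratics with a common minimizer and
$$\kappa=1+O\big(\sqrt{\ln m/m}\big)$$
that have a $\mathcal B_k$-optimal point minimizing none of them.

## 6 Conclusions and Discussion

For block-wise descent on individually strongly convex objectives, the loop rule of RP-MGDA cannot be relaxed cheaply. Splitting any refined group costs at least a factor of two. On the worst structures, overlapping blocks of size $k$ recover only a factor of order $\ln k$. On dense, well-conditioned problems, where the rule merges everything, overlapping blocks of size $O(\sqrt m)$ give a constant price.

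These results concern the worst stopping points. They do not address running time or typical initializations. They also do not cover updates that may increase an objective, such as weighted-sum steps.

## References

- [RP] *Refined Partitioning Boosts MGDA: Introducing RP-MGDA for Multi-Objective Learning.* Manuscript.
- [PB] *A Proximal Block Coordinate Descent Method for Composite Multiobjective Optimization in the Hölder Setting.* arXiv:2612.21058, 2026.
- F. L. Bauer and A. S. Householder. Some inequalities involving the Euclidean condition of a matrix. *Numerische Mathematik*, 1960.
- B. Bollobás. *Random Graphs*, 2nd edition. Cambridge University Press, 2001.
- D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.
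- J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 2000.
- S. M. Goldman and R. M. Starr. Pairwise, t-wise, and Pareto optimalities. *Econometrica*, 1982.
- L. P. Hoang, Y. Zhao, W. Lu and W. Zhang. Multilingual fine-tuning via localized gradient conflict resolution. arXiv:2606.05613, 2026.
- Z. Hu and Y. Yu. Leveraging variable sparsity to refine Pareto stationarity in multi-objective optimization. *ICLR*, 2025.
- E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *STACS*, 1999.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012.
- V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
- L. Santa Cruz Calderón, J. F. Matos Ascona, V. de Sousa Amaral and D. Rodrigues de Souza. A block coordinate descent method for nonconvex multiobjective optimization under Hölder continuity. arXiv:2611.33441, 2026.
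- J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\langle g,y\rangle>0$, and let $s$ be the sine of the angle between $g$ and $y$. Consider $\kappa$-conditioned quadratics $f$ with minimum zero for which $-\nabla f(0)$ is a positive multiple of $g$. The least possible value of $f(y)/f(0)$ is*
$$\left(\frac{\max\{s-q,0\}}{1-qs}\right)^2.$$

*Proof.* If $s=0$, take $f(z)=\|z-y\|^2$. Otherwise, normalize $g$ and $y$ to unit length and write $y=\sqrt{1-s^2}\,g+s\nu$, where $\nu\perp g$ is a unit vector.

After scaling, $f(z)=\frac12\|z-a\|_H^2$, with the spectrum of $H$ in $[1-q,1+q]$. Since $Ha$ is parallel to $g$, the vectors $a$ and $\nu$ are $H$-orthogonal. Measuring angles in the $H$-inner product, Bessel's inequality gives
$$
\sqrt{f(y)/f(0)}\ge\sin_H(a,y)\ge\cos_H(\nu,y). \tag{5}
$$
Put $p_\pm=\nu\pm y$, so that $\|p_\pm\|^2=2(1\pm s)$. Then
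$$
\frac{2\langle\nu,y\rangle_H}{\|\nu\|_H^2+\|y\|_H^2}
=\frac{\|p_+\|_H^2-\|p_-\|_H^2}{\|p_+\|_H^2+\|p_-\|_H^2}
\ge\frac{(1-q)(1+s)-(1+q)(1-s)}{(1-q)(1+s)+(1+q)(1-s)}
=\frac{s-q}{1-qs}.
$$
If $s\ge q$, the left side is nonnegative, and hence at most $\cos_H(\nu,y)$. This proves the lower bound, which is trivial for $s<q$.

For equality when $s\ge q$, give $H$ eigenvalues $1-q$ and $1+q$ on the orthogonal vectors $p_+$ and $p_-$, and eigenvalue $1$ elsewhere. Then $\|\nu\|_H=\|y\|_H$, so $\cos_H(\nu,y)=(s-q)/(1-qs)$. Take
$$a=\frac{\|y\|_H^2}{\langle g,y\rangle}H^{-1}g.$$
The vectors $a,\nu,y$ are coplanar, and $y$ is the $H$-projection of $a$ onto the line through $y$. Both inequalities in (5) are then equalities. If $s<q$, use the same construction with $q$ replaced by $s$. ∎

*Proof of Theorem 1.* Given an instance in Definition 2, translate $x$ to $0$. By convexity, $g_i=-\nabla f_i(0)$ and $y=z$ form a configuration. Some $i$ therefore has $\sin\theta_i\ge\Lambda^{-1/2}$.

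Conversely, given a configuration, apply Lemma 1 separately on each $S_i$. The origin is $\mathcal B$-optimal, because (1) is invariant under positive rescaling of each $g_i$.

The expression in Lemma 1 is continuous and nondecreasing in $s$. Evaluating it at $s=\Lambda^{-1/2}$ gives the values of $Q_\kappa$ in (a) and (b). If $q\sqrt\Lambda>1$, some configuration has $\sin\theta_i<q$ for all $i$, and its vector $y$ is then a common minimizer.

For general objectives, fix an $i$ with $\sin\theta_i\ge\Lambda^{-1/2}$, restrict to $S_i$, and drop the index. Scale $f$ so that its strong convexity and smoothness constants are $1-q$ and $1+q$. Let $a$ be its minimizer. The map $\nabla f-\mathrm{id}$ is $q$-Lipschitz, so $\|g-a\|\le q\|a\|$. Also,
$$\frac{\|y-a\|^2}{\|a\|^2}\le\kappa\frac{f(y)}{f(0)}<\frac\kappa\rho.$$
The sine of the angle between lines satisfies the triangle inequality. Hence $\Lambda^{-1/2}\le q+\sqrt{\kappa/\rho}$, which completes (a).

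Finally,
$$
(1-1/\rho)f(0)\le f(0)-f(y)\le\frac{\|g\|^2\cos^2\theta}{2(1-q)}\le\kappa\cos^2\theta\,f(0).
$$
Since $\cos^2\theta\le1-1/\Lambda\le\Lambda-1$, this proves (c). ∎

### A.2 Weighted descriptions

For weights $w_j$, write $w(A)=\sum_{j\in A}w_j$. Our sparse lower bounds use the next lemma. In it, objective $i$ vetoes a change in $V_i$ unless it is compensated by a change in $C_i$.

**Lemma 2.** *Give a nonempty set $J\subseteq[n]$ positive weights, and split each $S_i\cap J$ into disjoint sets $V_i$ and $C_i$. Suppose that, for some $r>0$:*

1. *$w(C_i)\ge r\,w(V_i)$ for every $i$;*
2. *for every $B\in\mathcal B$ contained in $J$, some $i$ has $B\cap V_i\ne\emptyset$ and $B\cap C_i=\emptyset$.*

*Then $\Lambda(M,\mathcal B)\ge1+r$.*

*Proof.* If $J\ne[n]$, connectivity gives an objective that meets $J$ and contains some $j\notin J$. Add $j$ to $J$ with a tiny weight. For each objective containing $j$, put $j$ in $V_i$ if that objective already met $J$, and in $C_i$ otherwise.

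Objectives that met $J$ have $w(C_i)>0$, so condition 1 survives with an arbitrarily small decrease in $r$. Condition 2 holds for $\{j\}$. For any other block $B$, the old witness for $B\setminus\{j\}$ still works. Repeating this step, we may assume $J=[n]$.

Choose $y$ with $\|y_j\|^2=w_j$. Let $g_i$ equal $y$ on $C_i$ and zero elsewhere. Condition 2 gives (1). Moreover, $\langle g_i,y\rangle=w(C_i)>0$ and $\sin^2\theta_i=w(V_i)/w(S_i)\le1/(1+r)$. ∎

**A normal form for upper bounds.** Take any configuration. Discard the variables with $y_j=0$, normalize $\|y\|=1$, and set
$$
w_j=\|y_j\|^2,\qquad W_i=w(S_i),\qquad
u_{ij}=\frac{\langle g_{ij},y_j\rangle/w_j}{\langle g_i,y\rangle/W_i}.
$$
Thus $u_{ij}=0$ for $j\notin S_i$. Let
$$V_i=\{j\in S_i:u_{ij}\le0\},\qquad \tau=\max_i\tan^2\theta_i.$$
The value $\min_i\sin^{-2}\theta_i$ of the configuration is $1+1/\tau$.

We have $\sum_jw_ju_{ij}=W_i$, and Cauchy–Schwarz gives $\sum_jw_ju_{ij}^2\le W_i/\cos^2\theta_i$. A second application, on $S_i\setminus V_i$, gives $W_i^2\le(W_i-w(V_i))W_i/\cos^2\theta_i$. Therefore
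$$
\sum_{j\in S_i}w_j(u_{ij}-1)^2\le\tau W_i,\qquad
w(V_i)\le W_i\sin^2\theta_i\le\tau W_i. \tag{6}
$$
Taking $d_j=t_jy_j/w_j$ in (1) shows that
$$
\text{whenever }\operatorname{supp}t\in\mathcal B,\text{ some }i\text{ has }S_i\cap\operatorname{supp}t\ne\emptyset\text{ and }\sum_ju_{ij}t_j\le0. \tag{7}
$$

### A.3 Proofs of Theorems 2 and 3

We use the Perron–Frobenius theorem and one standard consequence: if $A\ge0$ and $Az\ge\lambda z$ for a nonzero $z\ge0$, then the spectral radius of $A$ is at least $\lambda$.

**Theorem 2, upper bound.** Take a configuration of value $\lambda$ in normal form. By (7), each variable belongs to some $V_i$. Assign it to one such $i$. Let $T_i$ be the set assigned to $i$, and put $I=\{i:T_i\ne\emptyset\}$ and $z_i=w(T_i)$. Define
$$
A_{ii'}=\sum_{j\in T_{i'}}M_{ij}\frac{w_j}{z_{i'}}\qquad(i,i'\in I).
$$
By (6), $(Az)_i=W_i\ge\lambda z_i$. A left Perron vector $\xi\ge0$ of $A$ therefore satisfies $\xi^\top A\ge\lambda\xi^\top$.

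Column $i'$ of $A$ is an average of the columns $M_{I,j}$ with $j\in T_{i'}$. Replace it by one of these having the largest inner product with $\xi$. The resulting matrix $A'$ uses distinct columns of $M$, has unit diagonal, and satisfies $\xi^\top A'\ge\lambda\xi^\top$. Hence $\lambda\le\sigma(M)$. Bounding row sums gives $\sigma(M)\le\min\{m,n\}$.

**Theorem 2, lower bound.** Assume $\sigma=\sigma(M)>1$, since otherwise there is nothing to prove. Take a matrix attaining $\sigma$, with right Perron vector $(w_{j_a})_a$. Let $J$ be the support of this vector. Put $V_{i_a}=\{j_a\}$ for $j_a\in J$, and let all other $V_i$ be empty. For $j_a\in J$, the eigenvalue equation gives $w(C_{i_a})=(\sigma-1)w_{j_a}$. Lemma 2 yields $\Lambda(M,\mathcal B_1)\ge\sigma$.

It remains to show that (1) for singletons implies (1) for every loop-free support. Suppose that $d$ violates (1). From each $j\in\operatorname{supp}d$, walk to an adjacent objective $i$ with $\langle g_{ij},d_j\rangle\le0$. Since $\langle g_i,d\rangle>0$, we can continue to a variable $j'$ with $\langle g_{ij'},d_{j'}\rangle>0$. Nonpositive and positive edges alternate, so this infinite walk never backtracks. It therefore contains a loop whose variables lie in $\operatorname{supp}d$. ∎

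**Theorem 3.** Suppose that $\mathcal P$ keeps each refined group together. Treat those groups as variables. Their graph is a forest, so the preceding walk argument with $d=y$ rules out any configuration. The price is $1$.

For the converse, write $u\sim v$ if the variables $u,v$ are connected in $G-i$ for every objective $i$. This is an equivalence relation. The refined procedure merges only equivalent variables, by induction: deleting one objective from a loop of groups leaves those groups connected.

Suppose that $\mathcal P$ separates some $u\sim v$. A simple path from $u$ to $v$ contains consecutive vertices $u',i,v'$ with $u',v'$ in different parts. The rest of the path avoids $i$, and $u\sim v$, so $u'$ and $v'$ are connected in $G-i$. Thus some loop has variables in different parts.

A shortest such loop has no chord. Otherwise, the chord would divide it into two shorter loops sharing a variable. Each would lie within a part, and hence both would lie within the same part.

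Orient this loop and give its variables unit weights. For an objective on the loop, let $V_i$ consist of its predecessor and $C_i$ of its successor. Let all other $V_i$ be empty. A block consisting of loop variables is a proper subset of them, so it contains some variable but not the next. Lemma 2 gives $\Lambda\ge2$. Theorem 1 finishes the proof, since $q\ge1/\sqrt2$ exactly when $\kappa\ge3+2\sqrt2$. ∎

### A.4 Sparsification and proof of Theorem 4

The next lemma is an approximate Carathéodory bound. It allows unequal weights, so the partial coloring idea of Spencer (1985) and Lovett & Meka (2012) is enough. We give a direct proof.

**Lemma 3.** *Let $w$ be a probability vector, and suppose that $\sum_jw_jv_j=0$ for finitely many vectors $v_j\in\mathbb R^p$. Put $R=\sum_jw_j\|v_j\|_2$. For every $\epsilon>0$, there is a probability vector $t$ with at most $4+5R/\epsilon$ nonzero entries such that $\|\sum_jt_jv_j\|_\infty\le\epsilon$.*

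*Proof.* If some $v_j=0$, use that vector alone. Otherwise, repeat vectors and divide their weights so that $w_j\|v_j\|\le\epsilon$ for all $j$. Let $X$ have columns $v_j$. Maximize the quadratic form
$$\Psi(t)=2\sum_jt_j^2\|v_j\|^2-\|Xt\|_2^2$$
over the polytope
$$
\sum_jt_j=1,\qquad\sum_jt_j\|v_j\|=R,\qquad 0\le t_j\|v_j\|\le\epsilon,\qquad\|Xt\|_\infty\le\epsilon.
$$
The point $w$ is feasible and $\Psi(w)\ge0$. A maximizer $t$ therefore has $\|Xt\|_2^2\le2\epsilon R$, so at most $2R/\epsilon$ rows satisfy $|(Xt)_i|=\epsilon$. Also, at most $R/\epsilon$ indices satisfy $t_j\|v_j\|=\epsilon$.

Let $F=\{j:0<t_j\|v_j\|<\epsilon\}$. After rescaling coordinate $j$ by $\|v_j\|$, the restriction of $\Psi$ to $\mathbb R^F$ has matrix $2I-\Gamma$, where $\Gamma$ is a Gram matrix of trace $|F|$. At most $|F|/2$ eigenvalues of $\Gamma$ are at least $2$. So $\Psi$ is positive definite on a subspace of dimension at least $|F|/2$.

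If $|F|/2>2+2R/\epsilon$, this subspace contains a nonzero direction $h$ preserving both equalities and all tight rows. For small $\gamma>0$, both $t\pm\gamma h$ are feasible, and their average value is $\Psi(t)+\gamma^2\Psi(h)>\Psi(t)$. This is impossible. Hence $|F|\le4+4R/\epsilon$, and the support bound follows. ∎

**Theorem 4, upper bound.** In normal form, every $W_i$ equals $1$. The vectors $v_j=(u_{ij}-1)_i$ have mean zero, and (6) gives $R\le\sqrt{m\tau}$. For $\epsilon<1$, Lemma 3 provides $t$ with $\sum_ju_{ij}t_j>0$ for every $i$. By (7), its support has size at least $k+1$.

Letting $\epsilon\uparrow1$ gives $k\le3+5\sqrt{m\tau}$. Theorem 2 gives $m\tau\ge1$, so $k\le8\sqrt{m\tau}$. Thus $1/\tau\le64m/k^2$.

**Theorem 4, lower bound.** Use one scalar coordinate in each of the first $m$ variables, and set all other components of $g_i$ and $y$ to zero. Take $y=\mathbf1\in\mathbb R^m$.

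The choice $g_i=e_i$ satisfies (1), because $k<m$. It has $\cot^2\theta_i=1/(m-1)$.

The choice $g_i=\mathbf1-ke_i$ also satisfies (1). Indeed, if the support of $d$ within $[m]$ lies in a $k$-set $B\subseteq[m]$, then $\sum_{i\in B}\langle g_i,d\rangle=0$. Here $\langle g_i,y\rangle=m-k$ and $\|g_i\|^2=m-2k+k^2$, so
$$\cot^2\theta_i=\frac{(m-k)^2}{k^2(m-1)}.$$
The better of the two choices gives
$$\Lambda-1\ge\frac{\max\{k,m-k\}^2}{k^2(m-1)}\ge\frac m{4k^2}.\qquad∎$$

### A.5 Theorem 5: the hard structure

Fix $r>0$ and positive integers $h,\ell$. The variables consist of:

- a *hub* $H$ of $h$ variables, each of weight $1/h$;
- $k$ disjoint *spokes* $A_1,\dots,A_k$, each containing $h$ variables of weight $r/h^2$;
- a *ladder* $c_1,\dots,c_\ell$, where $c_t$ has weight $(1+1/r)^{t-1}/r$.

The set $L_t=H\cup\{c_1,\dots,c_t\}$ has weight $(1+1/r)^t$. The objectives are listed below, with $S_i=V_i\cup C_i$.

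| One objective for each | $V_i$ | $C_i$ | $w(C_i)/w(V_i)$ |
|---|---|---|---|
| $j\in H$ and $a\in[k]$ | $\{j\}$ | $A_a$ | $r$ |
| spoke variable $j$ | $\{j\}$ | $L_\ell$ | $(1+1/r)^\ell h^2/r$ |
| $t\in[\ell]$ | $\{c_t\}$ | $L_{t-1}$ | $r$ |

This structure is connected. It has $m=2kh+\ell$ objectives and at most $m$ variables.

Suppose that a nonempty set $B$ meets $C_i$ whenever it meets $V_i$. The second row forces $B$ to meet $L_\ell$. The third then forces it to meet $H$. The first forces it to meet every spoke. Hence $|B|\ge k+1$, and condition 2 of Lemma 2 holds for $\mathcal B_k$. We obtain $\Lambda\ge1+r$ whenever
$$(1+1/r)^\ell\ge(r/h)^2. \tag{8}$$
In choosing parameters, we use $\ln(1+1/r)\ge1/(r+1)$.

*Lower bound in (2).* Fix $0<\epsilon<1/2$, and take
$$h=\lfloor\epsilon m/k\rfloor,\qquad\ell=m-2kh,\qquad r+1=\frac{\ell}{2\ln k}.$$
For large $k$ and $m/k$, we have $r>0$ and $r/h\le k/(\epsilon\ln k)\le k$. The left side of (8) is at least $k^2$. Thus $\Lambda\ge(1-2\epsilon)m/(2\ln k)$, and $\epsilon$ is arbitrary.

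*Lower bound in (3).* Put $r=m/(12\ln k)$. If $r<1$, use a single loop with $m$ objectives, for which Theorem 2 gives $\Lambda=2$. Otherwise, take $h=\lfloor m/(4k)\rfloor\ge m/(8k)$ and $\ell=m-2kh\ge m/2$. The left side of (8) is at least $e^{\ell/(2r)}\ge k^3$, while $r/h\le2k/(3\ln k)\le k$.

*Bound (4).* Take $h=1$. Replace the second row of the table by one objective with $V_i=\bigcup_aA_a$ and $C_i=L_\ell$. With $\ell=m-k-1$, there are exactly $m$ objectives and $m$ variables. Condition (8) becomes $(1+1/r)^\ell\ge kr^2$. Set $r+1=\ell/(3\ln m)$. If $r\le0$, then (4) is trivial. Otherwise the left side is at least $m^3\ge kr^2$. ∎

### A.6 Theorem 5: the upper bound

Take a configuration for $\mathcal B_k$ in normal form, and put $b=m\tau$. By Theorem 2, $b\ge1$. We claim that, for $0<\delta<1$,
$$
\tau\le\frac\delta{16}\quad\Longrightarrow\quad
k\le3+320\left(\frac b\delta\right)^{3/2}\exp\frac{b}{2(1-\delta)}. \tag{9}
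$$
To prove this, we remove objectives of small weight, sample the remaining variables, and sparsify the sample.

**Step 1: pruning.** Put $\eta=e^{-b/(1-\delta)}/(2b)$. To *retire* objective $i$ means to delete all variables in $V_i$. The quantities $W_i$ keep their original values.

First retire every objective with $W_i\le\eta$. By (6), the deleted weight is at most $b\eta$.

Next, as long as some unretired objective has less than $\delta W_i$ weight remaining in $S_i$, retire it. Just before such a step, the total deleted weight exceeds $(1-\delta)W_i$. The step deletes at most $\tau W_i$, so it multiplies that total by at most $1+\tau/(1-\delta)$. There are at most $m$ steps. The final deleted weight is therefore at most
$$b\eta\,e^{b/(1-\delta)}=\tfrac12.$$

The set $U$ of surviving variables is thus nonempty. Each retired objective has $V_i\cap U=\emptyset$. Each unretired objective has $w(S_i\cap U)\ge\delta W_i\ge\delta\eta$.

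**Step 2: sampling.** Draw $N=\lfloor64b/(\delta^2\eta)\rfloor$ variables $j_1,\dots,j_N$ independently from $w$ conditioned on $U$. For each unretired $i$, let $n_i$ count the draws in $S_i$, and put
$$
Y_i=\sum_{l:\,j_l\in S_i}u_{ij_l},\qquad D_i=\sum_{l:\,j_l\in S_i}(u_{ij_l}-1)^2.
$$

Condition on $n_i\ge1$ taking a given value. The summands of $Y_i$ are then independent. By (6), each satisfies $\mathbb E(u-1)^2\le\tau/\delta\le1/16$, so its mean is at least $3/4$. Chebyshev's inequality gives
$$\Pr(Y_i<n_i/2\mid n_i)\le\frac{16\tau}{\delta n_i}.$$

The variable $n_i$ is binomial with success probability at least $\delta\eta$. Hence
$$
\mathbb E\left[\frac{\mathbf1_{n_i\ge1}}{n_i}\right]\le2\,\mathbb E\frac1{n_i+1}\le\frac2{(N+1)\delta\eta}.
$$
The probability that some unretired $i$ has $n_i\ge1$ and $Y_i<n_i/2$ is therefore at most $32b/((N+1)\delta^2\eta)<1/2$.

Also, the sum of $D_i/n_i$ over unretired objectives with $n_i\ge1$ has expectation at most $b/\delta$. By Markov's inequality, it exceeds $2b/\delta$ with probability at most $1/2$. We can thus fix a sample for which
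$$
Y_i\ge n_i/2\quad\text{and}\quad\sum_i\frac{D_i}{n_i}\le\frac{2b}\delta, \tag{10}
$$
where $i$ ranges over the unretired objectives with $n_i\ge1$.

**Step 3: sparsifying.** Call $i$ *exposed* if the sample meets $V_i$. An exposed objective is unretired and has $n_i\ge1$ and $D_i\ge1$. Consequently,
$$
\sum_lu_{ij_l}^2\le2n_i+2D_i\le4n_iD_i,
\qquad\text{so}\qquad
\frac{\sum_lu_{ij_l}^2}{Y_i^2}\le\frac{16D_i}{n_i}.
$$

Apply Lemma 3, with uniform weights, to the mean-zero vectors
$$v_l=\left(\frac{Nu_{ij_l}}{Y_i}-1\right)_{i\text{ exposed}}.$$
By (10),
$$
R^2\le\frac1N\sum_l\|v_l\|^2
\le N\sum_{i\text{ exposed}}\frac{\sum_lu_{ij_l}^2}{Y_i^2}
\le\frac{32bN}\delta
\le4096\left(\frac b\delta\right)^3e^{b/(1-\delta)}.
$$

For $\epsilon<1$, we obtain a probability vector $t$, supported on at most $4+5R/\epsilon$ draws, such that
$$\sum_lt_lu_{ij_l}\ge(1-\epsilon)Y_i/N>0$$
for every exposed $i$. An unexposed objective has $u_{ij_l}>0$ at every draw in $S_i$. Its sum is therefore also positive whenever it meets the support.

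By (7), this support contains at least $k+1$ distinct variables. Letting $\epsilon\uparrow1$ gives $k\le3+5R$, which proves (9).

**The upper bound in (3).** Take $\delta=1/2$. If $\tau\le1/32$, then (9) gives $k\le909\,b^{3/2}e^b$. Since $b\ge1$, it follows that $\ln k\le8b$, so $1/\tau\le8m/\ln k$. If $\tau>1/32$, then $1/\tau<32<12m/\ln k$, because $m/\ln k\ge e$. This argument covers all $2\le k<m$.

**The upper bound in (2).** Fix $\delta$ and let $k\to\infty$. Configurations with $\tau>\delta/16$ have value at most $1+16/\delta=o(m/\ln k)$. For all others, (9) gives $b\ge(2(1-\delta)-o(1))\ln k$, uniformly over the structure. Their value therefore satisfies
$$
1+\frac mb\le\left(\frac1{1-\delta}+o(1)\right)\frac m{2\ln k}.
$$
Letting $\delta\downarrow0$ completes the proof. ∎
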